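\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\supp}{\operatorname{supp}}

\title{Adaptive Gradient Descent Ascent beyond the $\epsilon^{-3}$ Rate\\
for Minimax Optimization on Compact Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic nonconvex-strongly-concave minimax problems on compact convex sets. The VR-AdaGDA method of Huang, Wu and Hu finds an $\epsilon$-stationary point with $\tilde O(\kappa^3\epsilon^{-3})$ stochastic gradients. The best known bound, obtained without adaptive matrices, is $O(\kappa^{3/2}\epsilon^{-3})$. We show that the exponent $3$ can be lowered for every primal dimension $d$, whatever the dual dimension, with no further assumption on the problem. Our first method, T-AdaGDA, stores gradient estimates in a multiscale tree. Its leading complexity is $\tilde O(\min\{\kappa^{3/2}\epsilon^{-3},\kappa^2\epsilon^{-3+1/(d-1)}\})$, with constants independent of both dimensions. Our second method, ST-AdaGDA, adds a randomized search and reaches the exponent $3-13/d+O(d^{-2})$ for fixed $d$. We also prove a lower bound with exponent $3-13/d-O(d^{-2})$. It holds for all randomized algorithms, even if every sample function is smooth and samples can be reused. Thus the constant $13$ is sharp.
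\end{abstract}

\section{Introduction}

This paper is about the gradient complexity of the problem
\begin{align}\label{eq:prob}
\min_{x\in\X}\max_{y\in\Y}\ f(x,y)=\E_\xi[f(x,y;\xi)].
\end{align}
The function $f$ is $L$-smooth and $\mu$-strongly concave in $y$, and need not be convex in $x$. Unless stated otherwise, $\X\subset\R^d$ and $\Y\subset\R^{d_2}$ are compact and convex. We write $\kappa=L/\mu$ and seek an $\epsilon$-stationary point of $F(x)=\max_{y\in\Y}f(x,y)$. Policy evaluation and robust federated learning are standard examples \cite{adagda}. In the latter, $d$ is the size of the model and $d_2$ is the number of clients, so it is useful to treat the two dimensions separately.

\begin{table}[t]
\centering
\caption{\textbf{Gradient complexity} of variance-reduced methods (leading terms). \textbf{ALR} marks adaptive learning rates. VR-SPDE uses the Moreau envelope to measure stationarity. The last two rows treat $d$ and $\kappa$ as constants.}\label{tab:1}
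\small
\begin{tabular}{c|c|c|c}\hline
\textbf{Algorithm}&\textbf{Reference}&\textbf{Complexity}&\textbf{ALR}\\\hline
SREDA&\cite{sreda}&$O(\kappa^3\epsilon^{-3})$&\\
VR-AdaGDA, batch $O(1)$&\cite{adagda}&$\tilde O(\kappa^{4.5}\epsilon^{-3})$&$\surd$\\
VR-AdaGDA, batch $O(\kappa^3)$&\cite{adagda}&$\tilde O(\kappa^{3}\epsilon^{-3})$&$\surd$\\
VR-SPDE&\cite{spde}&$O(\kappa^{3/2}\epsilon^{-3})$&\\\hline
T-AdaGDA&Theorem \ref{th:1}&$\tilde O(\min\{\kappa^{3/2}\epsilon^{-3},\kappa^2\epsilon^{-3+1/(d-1)}\})$&$\surd$\\
ST-AdaGDA&Theorem \ref{th:2}&$\tilde O(\epsilon^{-3+(13d-16)/(d^2+11d-16)})$&$\surd$\\
Lower bound, $d\ge20$&Theorem \ref{th:3}&$\tilde\Omega(\epsilon^{-3+(13d-42)/(d^2-4d)})$&\\\hline
\end{tabular}
\end{table}

Huang, Wu and Hu \cite{adagda} combined general adaptive matrices with variance reduction. Their VR-AdaGDA method has complexity $\tilde O(\kappa^{4.5}\epsilon^{-3})$, or $\tilde O(\kappa^3\epsilon^{-3})$ with larger batches. They argued from the lower bound of \cite{arjevani} that the exponent $3$ cannot be improved. Later work settled the dependence on $\kappa$: the non-adaptive VR-SPDE method \cite{spde} uses $O(\kappa^{3/2}\epsilon^{-3})$ gradients, and \cite{zwy} proves a matching bound for zero-respecting algorithms. However, the hard instances of \cite{arjevani,zwy} have an unbounded domain, and their dimension grows with $1/\epsilon$. The fixed-dimensional case is listed as open in \cite{zwy}. This leaves the following question.

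\begin{tcolorbox}
\textbf{Can Problem \eqref{eq:prob} be solved with polynomially fewer than $\epsilon^{-3}$ stochastic gradients, and how large can the saving be?}
\end{tcolorbox}

We show that it can, and we determine the saving to first order in $1/d$ (see Table \ref{tab:1}). There are three contributions.
\begin{itemize}
\item[(1)] We give a gradient estimator whose cost depends on the packing numbers of the query points, rather than on their number. The resulting method, T-AdaGDA, allows full adaptive matrices for both variables. It reduces the factor $\kappa^3$ of \cite{adagda} to $\kappa^{3/2}$, and the same algorithm has exponent $3-1/(d-1)$ when $\X$ is compact.
\item[(2)] We add a randomized search for the starting point. The resulting method, ST-AdaGDA, has exponent $3-13/d+O(d^{-2})$, independently of $d_2$.
\item[(3)] We prove that no randomized algorithm has an exponent below $3-13/d-O(d^{-2})$, even under the sample-wise smoothness assumed in \cite{adagda}.
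\end{itemize}

\section{Related Works}

We review the results we compare with and the sources of the ideas we use.

\subsection{Minimax Optimization Methods}
Variance-reduced methods for Problem \eqref{eq:prob} include SREDA \cite{sreda}, SAPD+ \cite{sapd} and VR-SPDE \cite{spde}. Our iteration is a preconditioned form of smoothed GDA, and our Lyapunov function is the one used for that method in \cite{smoothed,yang}. Our estimator builds on the gradient differences of SPIDER \cite{spider} and on nested variance reduction \cite{nested}. Those methods arrange their reference points in time. We arrange them in space, as in multilevel Monte Carlo for parametric integrals \cite{heinrich} and in cover trees \cite{cover}.

\subsection{Adaptive Gradient Methods}
General adaptive matrices, covering AdaGrad and Adam scalings, were analysed in \cite{superadam} and brought to minimax problems in \cite{adagda}. The recent AdaVRSGDA method \cite{lihuang} attains $\tilde O(\epsilon^{-3})$ without knowing the problem constants. Like \cite{adagda}, we assume that these constants are known.

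\subsection{Stationary Points in Fixed Dimension}
For minimization with exact oracles, dimension-dependent bounds appear in \cite{vavasis,bm,hz} and in the recent papers \cite{fixed1,fixed2}. Searching before descending goes back to Vavasis \cite{vavasis}, and the random sampling step to Aldous \cite{aldous}. Hidden paths with a clock coordinate are a standard tool for local search lower bounds \cite{shengyu}. A chain of hidden rooms is used for zeroth-order lower bounds in \cite{rooms}, and weakly biased signs are used to obtain smooth samples in \cite{peng}. Our lower bound draws on these devices and on the progress argument of \cite{arjevani}. To our knowledge, the exponents in Theorems \ref{th:1}--\ref{th:3} for general $d$ are new even for minimization.

\subsection{Notations}
We write $p=(x,y)$. Norms are Euclidean, $\|u\|_A^2=u^TAu$, and $N_\X(x)$ is the normal cone of $\X$ at $x$. A set is $r$-separated if its points are more than $r$ apart. The symbols $\tilde O$ and $\tilde\Omega$ hide logarithms of the parameters, including the failure probability $\omega$. We take $d\ge2$, since a problem with $d=1$ embeds in the plane.

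\section{Faster Adaptive Gradient Descent Ascent Methods}

This section describes the tree-based method T-AdaGDA and its search-based version ST-AdaGDA.

\subsection{T-AdaGDA Algorithm}
Algorithm \ref{alg:tree} answers gradient queries to accuracy $\eta$. It keeps a list of nodes, each with a point, a level and a gradient estimate. The robust mean it uses is described in Lemma \ref{lem:mom}. A return to a region visited earlier costs little, however long ago the visit took place.

\begin{algorithm}[ht]
\caption{Tree estimator with accuracy $\eta\le\sigma$ and failure probability $\omega$}\label{alg:tree}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} no nodes, $J=\lceil\log_2(2\sigma/\eta)\rceil$, $r_j=2^{-j}\sigma/L$ for $0\le j\le J$, $\alpha=\eta/(2J+2)$.
\STATE \textbf{On query $p$:} find the largest $j\le J$ such that some node $p'$ of level at most $j$ has $\|p-p'\|\le r_j$. Put $j=-1$ if there is none.
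\STATE If $j=J$, return the stored estimate $g(p')$.
\STATE If $j=-1$, let $g(p)$ be a robust mean of $\nabla f(p;\xi)$. Otherwise let $g(p)$ be $g(p')$ plus a robust mean of $\nabla f(p;\xi)-\nabla f(p';\xi)$. The $k$-th robust mean uses fresh samples, accuracy $\alpha$ and failure probability $\omega/(2k^2)$.
\STATE Store $(p,g(p))$ at level $j+1$ and return $g(p)$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:run} applies descent ascent to $f(x,y)+L\|x-z\|^2$. The anchor $z$ is frozen when $e=0$ and moves slowly when $e=1$. With $\chi$ as in Assumption \ref{ass:4}, the parameters are
\begin{align}\label{eq:par}
\gamma=\frac1{72L},\qquad\lambda=\frac{\gamma}{128\chi^2},\qquad\beta=\frac{\mu\lambda}{4608\chi^2},\qquad\theta=\frac{\kappa\beta}4 .
\end{align}
Note that $\theta\in(0,1)$ depends only on $\chi$.

\begin{algorithm}[ht]
\caption{$\mathrm{Run}(p_1,z_1,\delta,e)$}\label{alg:run}
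\begin{algorithmic}[1]
\STATE Start a new tree estimator with $\eta=\sqrt\theta\,\delta$.
\FOR{$t=1,2,\ldots$}
\STATE Query $p_t$ to obtain an estimate $(v_t,w_t)$ of $\nabla f(p_t)$. Choose the adaptive matrices $A_t,B_t$.
\STATE $x_{t+1}=\arg\min_{x\in\X}\{\langle v_t+2L(x_t-z_t),x\rangle+\frac1{2\gamma}\|x-x_t\|_{A_t}^2\}$.
\STATE $y_{t+1}=\arg\max_{y\in\Y}\{\langle w_t,y\rangle-\frac1{2\lambda}\|y-y_t\|_{B_t}^2\}$.
\STATE $z_{t+1}=z_t+e\beta(x_t-z_t)$.
\STATE $a_t=\|x_{t+1}-x_t\|/\gamma$, \ $b_t=\|y_{t+1}-y_t\|/\lambda$, \ $c_t=L\|x_t-z_t\|$.
\STATE If $S_t:=(a_t^2+b_t^2+ec_t^2/\kappa)^{1/2}\le\delta$, return $(p_{t+1},z_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Given $(p,z)$ and $\epsilon$, \textbf{T-AdaGDA} sets $\epsilon'=\epsilon/(36\chi)$ and performs three runs:
\begin{align}\label{eq:three}
(p,z)&\leftarrow\mathrm{Run}(p,z,\epsilon'/\sqrt\kappa,0),\nonumber\\
(p,z)&\leftarrow\mathrm{Run}(p,z,\epsilon'/\sqrt\kappa,1),\\
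(p,z)&\leftarrow\mathrm{Run}(p,z,\epsilon'/\kappa,0).\nonumber
\end{align}
Its output is the $x$-component of the final $p$.

\subsection{ST-AdaGDA Algorithm}
T-AdaGDA is cheaper when it has less room to descend. Algorithm \ref{alg:search} looks for an anchor from which the Moreau envelope
\[
M(z)=\min_{x\in\X}\{F(x)+L\|x-z\|^2\}
\]
can fall by only $O(h)$, for a parameter $h>0$.

Let $D$ bound the diameter of $\X$, and let $Q\supseteq\X$ be a cube of side $D$. Divide $Q$ into equal closed cubic cells of side at most $\sqrt h$, with $n=O(h^{-d/2})$ vertices in total. Two vertices are adjacent if their $\ell_\infty$ distance is at most two cell sides. Fix $p_0\in\X\times\Y$, and add a constant to $f$ so that $f(p_0)=0$. When a vertex $g$ is first examined, Lemma \ref{lem:value} computes an estimate $\hat M(g)$ of $M(g)$, using gradients only.

Let $\mathrm{Descend}(g)$ be T-AdaGDA started at $(p_0,g)$, with one change. Its second run is interrupted if its cost would exceed the bound \eqref{eq:cost} for $\Lambda=(2dL+9)h$ and $D_z=\sqrt dD$.

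\begin{algorithm}[ht]
\caption{ST-AdaGDA Algorithm}\label{alg:search}
\begin{algorithmic}[1]
\STATE Draw $\lceil\sqrt n\rceil$ independent uniform vertices, and let $g_0$ minimize $\hat M$ among them. Call a vertex $g$ \emph{low} if $\hat M(g)<\hat M(g_0)-2h$.
\STATE Execute $\mathrm{Descend}(g_0)$. If it finishes, return its output. Otherwise let $z$ be its current anchor.
\STATE Let $g_1$ minimize $\hat M$ over the vertices of a cell containing $z$.
\STATE Explore the connected component of $g_1$ in the graph of low vertices. Let $g_2$ minimize $\hat M$ on this component.
\STATE Return the output of $\mathrm{Descend}(g_2)$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

This section states the guarantees. The proofs are in the Appendix.

\subsection{Mild Assumptions}
\begin{assumption}\label{ass:1}
For all $p\in\X\times\Y$, $\E\nabla f(p;\xi)=\nabla f(p)$ and $\E\|\nabla f(p;\xi)-\nabla f(p)\|^2\le\sigma^2$.
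\end{assumption}
\begin{assumption}\label{ass:2}
For all $x\in\X$, the function $f(x,\cdot)$ is $\mu$-strongly concave on $\Y$.
\end{assumption}
\begin{assumption}\label{ass:3}
$F^*=\inf_{x\in\X}F(x)$ is finite.
\end{assumption}
\begin{assumption}\label{ass:4}
The matrices $A_t,B_t$ are symmetric with eigenvalues in $[1,\chi]$. They may depend in any way on what has been observed, including $(v_t,w_t)$.
\end{assumption}
\begin{assumption}\label{ass:5}
For all $p,p'\in\X\times\Y$, $\E\|\nabla f(p;\xi)-\nabla f(p';\xi)\|^2\le L^2\|p-p'\|^2$.
\end{assumption}

Assumptions \ref{ass:1}--\ref{ass:3} are those of \cite{adagda}, up to a factor $2$ in $\sigma^2$. Their sample-wise $L_f$-smoothness implies Assumption \ref{ass:5} with $L=2L_f$. The sample functions need not be concave in $y$.

The lower bound $1$ in Assumption \ref{ass:4} is a normalization. In \cite{adagda}, $B_t$ must be a multiple of the identity, while $A_t$ has no prescribed upper bound and its norm enters the bound on $\|\nabla F\|$. Here any rule, such as that of Adam, can be used after its eigenvalues are clipped.

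\subsection{Convergence Metrics}
We measure stationarity by
\[
\Res(x)=\operatorname{dist}\big(0,\nabla F(x)+N_\X(x)\big).
\]
This controls both metrics of \cite{adagda}. If $\X=\R^d$, it equals $\|\nabla F(x)\|$. For any $\gamma>0$ and $A\succeq I$, let $x^+$ minimize $\langle\nabla F(x),\cdot\rangle+\frac1{2\gamma}\|\cdot-x\|_A^2$ over $\X$, and let $\mathcal G(x)=(x-x^+)/\gamma$ be the gradient mapping. For each $u\in N_\X(x)$,
\[
\|x-x^+\|^2/\gamma\le\langle\nabla F(x),x-x^+\rangle\le\langle\nabla F(x)+u,x-x^+\rangle .
\]
Hence $\|\mathcal G(x)\|\le\Res(x)$.

\subsection{Convergence Analysis of the T-AdaGDA Algorithm}
Let $\Delta\ge F(x_1)-F^*$. Let $\Gamma=F(x_1)-\min_{x\in\X}\{f(x,y_1)+L\|x-x_1\|^2\}$ be the initial gap of the first proximal subproblem.

\begin{theorem}\label{th:1}
Let Assumptions \ref{ass:1}--\ref{ass:5} hold on closed convex sets $\X,\Y$, and let $D\le\infty$ bound the diameter of $\X$. Let $0<\epsilon\le\min\{\sigma/\sqrt\kappa,\sqrt{L\Delta}\}$. With probability at least $1-\omega$, T-AdaGDA started at $p=(x_1,y_1)$, $z=x_1$ returns $x$ with $\Res(x)\le\epsilon$ and uses
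\begin{align}\label{eq:th1}
\tilde O\bigg(\min\bigg\{\frac{\kappa^{3/2}L\sigma\Delta}{\epsilon^3},\ \frac{\kappa^2L^2D\Delta}{\epsilon^3}\Big(\frac{D\epsilon}{\Delta}\Big)^{\frac1{d-1}}\bigg\}+\frac{\kappa^2(\sigma^2+L\Delta+L\Gamma)}{\epsilon^2}\bigg)
\end{align}
stochastic gradients. The hidden constant depends only on $\chi$.
\end{theorem}

\begin{remark}
The first branch of the minimum needs no compactness. Up to logarithms, it matches the bound $\Omega(\kappa^{3/2}L\sigma\Delta\epsilon^{-3})$ proved in \cite{zwy} for zero-respecting algorithms. For compact $\X$, the second branch has a smaller exponent for every $d$. The algorithm does not use $D$.
\end{remark}

\subsection{Convergence Analysis of the ST-AdaGDA Algorithm}
Fix $d$ and positive constants $L\ge\mu$, $\sigma$, $D$, $G$. Let $\mathcal F_d$ be the class of problems satisfying Assumptions \ref{ass:1}, \ref{ass:2} and \ref{ass:5} in which $\X$ and $\Y$ have diameter at most $D$ and $\|\nabla f\|\le G$ on $\X\times\Y$. Such $D$ and $G$ exist for every problem on compact sets. The dimension $d_2$ is arbitrary. In the next two theorems, constants may depend on $d,L,\mu,\sigma,D,G,\chi$, but not on $d_2$.

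\begin{theorem}\label{th:2}
Let Assumption \ref{ass:4} hold, let $\epsilon$ be small enough, and set $h=\epsilon^{(12d-16)/(d^2+11d-16)}$. On every problem in $\mathcal F_d$, with probability at least $1-\omega$, ST-AdaGDA returns $x$ with $\Res(x)\le\epsilon$ and uses $\tilde O(\epsilon^{-\alpha_d^+})$ stochastic gradients, where
\[
\alpha_d^+=3-\frac{13d-16}{d^2+11d-16}.
\]
\end{theorem}

\begin{remark}
We always have $\Res\le G$. Take accuracy $\epsilon/2$ and $\omega=\epsilon/(2G)$, and return any feasible point if the method fails or exceeds its bound. This gives $\E\Res(x)\le\epsilon$ with a deterministic budget $\tilde O(\epsilon^{-\alpha_d^+})$, and hence the guarantee in expectation used in \cite{adagda}.
\end{remark}

\subsection{Lower Bound}
For the lower bound we allow a stronger oracle. Samples $\xi^1,\xi^2,\ldots$ are drawn independently. A query names a point $p$ and any index $i$, new or old, and receives both $f(p;\xi^i)$ and $\nabla f(p;\xi^i)$.

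\begin{theorem}\label{th:3}
Let $d\ge20$ and
\[
\alpha_d^-=3-\frac{13d-42}{d^2-4d}.
\]
There is $c>0$ such that the following holds for all small $\epsilon$. For every randomized algorithm making at most $c(\epsilon\log(1/\epsilon))^{-\alpha_d^-}$ queries, there is a problem in $\mathcal F_d$ on which its output has $\Res(x)\le\epsilon$ with probability at most $1/3$. In this problem $\X$ is a ball and every sample function is $L$-smooth. The same holds with $\|\mathcal G(x)\|$ in place of $\Res(x)$, for $\gamma\le1/L$ and $I\preceq A\preceq\chi I$.
\end{theorem}

Expanding $\alpha_d^+$ and $\alpha_d^-$ in $1/d$ gives the following conclusion.

\begin{corollary}
The optimal exponent of $1/\epsilon$ in the gradient complexity of $\mathcal F_d$ is $3-13/d+O(d^{-2})$. This is true under both mean-squared and sample-wise smoothness.
\end{corollary}

\begin{remark}
For example, $\alpha_{10}^+<2.42$, and for $d=100$ the optimal exponent lies in $[2.868,2.885]$. We do not close the remaining gap of order $d^{-2}$. The constant in Theorem \ref{th:2} grows rapidly with $d$, unlike that in Theorem \ref{th:1}. Both methods also use large batches and store past estimates, which VR-AdaGDA can avoid.
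\end{remark}

\section{Conclusions}
On compact sets, the rate $\epsilon^{-3}$ for Problem \eqref{eq:prob} can be improved polynomially in every primal dimension, and the optimal exponent is $3-13/d+O(d^{-2})$. The improvement is compatible with general adaptive matrices and does not depend on the dual dimension. The exact exponent for each $d$, and the optimal dependence on $\kappa$ at that exponent, remain open.

\appendix
\section{Appendix}

We begin with two lemmas on gradient estimation. The first is the standard median-of-means bound; see \cite{hs}.

\begin{lemma}\label{lem:mom}
Let $Z$ be a random vector with $\E\|Z-\E Z\|^2\le s^2$. From $O((1+s^2/\alpha^2)\log(2/\omega))$ independent copies, one can compute a \emph{robust mean} that is within $\alpha$ of $\E Z$ with probability at least $1-\omega$.
\end{lemma}
\begin{proof}
By Chebyshev's inequality, an average of $\lceil36s^2/\alpha^2\rceil$ copies is within $\alpha/3$ of $\E Z$ with probability at least $3/4$. Form $O(\log(2/\omega))$ such averages. By Hoeffding's inequality, more than half are that accurate with probability at least $1-\omega$. Return an average that is within $2\alpha/3$ of more than half of them.
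\end{proof}

\begin{lemma}\label{lem:tree}
With probability at least $1-\omega$, Algorithm \ref{alg:tree} answers all adaptively chosen queries to within $\eta$. If every $r$-separated subset of the query points has at most $P(r)$ elements, the number of stochastic gradients used is
\[
\tilde O\Big(\max_{0\le j\le J}L^2r_j^2P(r_j)/\eta^2\Big).
\]
\end{lemma}
\begin{proof}
Each robust mean uses fresh samples, and $\sum_k\omega/(2k^2)\le\omega$. So all of them are accurate with probability at least $1-\omega$. A parent has a smaller level than its child, so by induction a node of level $j$ has error at most $(j+1)\alpha\le\eta/2$. Line 3 adds at most $Lr_J\le\eta/2$.

When a node is stored at level $j$, no node of level at most $j$ is within $r_j$ of it. Thus the nodes of level $j$ are $r_j$-separated. The vector averaged for such a node has variance at most $\sigma^2=L^2r_0^2$ if $j=0$, and at most $L^2r_{j-1}^2=4L^2r_j^2$ otherwise. Since $Lr_j\ge\eta/4\ge\alpha$, the node costs $\tilde O(L^2r_j^2/\eta^2)$. Summing over the $J+1$ levels proves the claim.
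\end{proof}

\subsection{Convergence Analysis of the T-AdaGDA Algorithm}

Throughout this subsection we work on the event that all tree estimates are accurate. Define
\[
K(x,y;z)=f(x,y)+L\|x-z\|^2,\qquad\Psi(y,z)=\min_{x\in\X}K(x,y;z),
\]
and let $x(y,z)$ be the minimizer. The function $K$ is $L$-strongly convex in $x$ and $\mu$-strongly concave in $y$. It therefore has a unique saddle point $\hat p(z)=(\hat x(z),\hat y(z))$, with value $M(z)$. Strong monotonicity of its saddle operator gives
\[
L\|\hat x(z)-\hat x(z')\|^2+\mu\|\hat y(z)-\hat y(z')\|^2\le2L\langle z-z',\hat x(z)-\hat x(z')\rangle .
\]
By Young's inequality,
\begin{align}\label{eq:lip}
\|\hat p(z)-\hat p(z')\|\le2\sqrt\kappa\|z-z'\|.
\end{align}
Following \cite{smoothed,yang}, we use the Lyapunov function
\[
V(x,y,z)=K-2\Psi+2M=M+(K-\Psi)+(M-\Psi)\ \ge\ M(z)\ \ge\ F^*,
\]
and write $V_t=V(x_t,y_t,z_t)$.

By Danskin's theorem, $\nabla\Psi=(\nabla_yK,\nabla_zK)(x(y,z),y;z)$ and $\nabla M(z)=2L(z-\hat x(z))$. The function $K$ is jointly $5L$-smooth. Strong convexity gives $\|x(y,z)-x(y',z')\|\le\|y-y'\|+2\|z-z'\|$, so $\Psi$ is $5\sqrt6L$-smooth. Also, $M(z)-L\|z\|^2$ is a minimum of affine functions and hence concave. Since $5+10\sqrt6+4\le36$, any two feasible triples $u,u'$ satisfy
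\begin{align}\label{eq:smooth}
V(u')\le V(u)+\langle\nabla V(u),u'-u\rangle+18L\|u'-u\|^2 .
\end{align}

\begin{lemma}\label{lem:res}
Let $R_t=\eta+2\chi(a_t+b_t)$. Each of the sets $\nabla_xK(p_{t+1};z_t)+N_\X(x_{t+1})$ and $-\nabla_yK(p_{t+1};z_t)+N_\Y(y_{t+1})$ contains a vector of norm at most $R_t$. Moreover,
\begin{gather}
L\|x_{t+1}-\hat x(z_t)\|^2+\mu\|y_{t+1}-\hat y(z_t)\|^2\le2R_t^2/\mu,\label{eq:dist}\\
|K(p_{t+1};z_t)-M(z_t)|\le R_t^2/\mu,\qquad V(p_{t+1},z_t)-M(z_t)\le2R_t^2/\mu,\label{eq:gap}\\
L\|x_t-x(y_t,z_t)\|\le\eta+2\chi a_t,\qquad L\|x(y_t,z_t)-\hat x(z_t)\|\le3\sqrt\kappa R_t.\label{eq:eb}
\end{gather}
Finally, $R_t\le4\chi\max\{S_t,\delta\}$.
\end{lemma}
\begin{proof}
Optimality in line 4 of Algorithm \ref{alg:run} means that
\[
u=-v_t-2L(x_t-z_t)-A_t(x_{t+1}-x_t)/\gamma\in N_\X(x_{t+1}).
\]
Hence $\|\nabla_xK(p_{t+1};z_t)+u\|\le\eta+\chi a_t+3L\gamma(a_t+b_t)\le R_t$. Line 5 gives the claim for $y$ in the same way. By strong monotonicity, the left side of \eqref{eq:dist} is at most $R_t(\|x_{t+1}-\hat x(z_t)\|+\|y_{t+1}-\hat y(z_t)\|)$. The Cauchy--Schwarz inequality then yields \eqref{eq:dist}.

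Strong convexity and strong concavity also give
\[
\max_{y\in\Y}K(x_{t+1},y;z_t)-\Psi(y_{t+1},z_t)\le\frac{R_t^2}{2\mu}+\frac{R_t^2}{2L}\le\frac{R_t^2}\mu .
\]
Both $K(p_{t+1};z_t)$ and $M(z_t)$ lie between the two terms on the left, which proves \eqref{eq:gap}.

Next, $L\|x_{t+1}-x(y_t,z_t)\|\le\|\nabla_xK(x_{t+1},y_t;z_t)+u\|\le\eta+(\chi+3L\gamma)a_t$. Adding $L\gamma a_t$ gives the first part of \eqref{eq:eb}. Adding $L\|x_{t+1}-\hat x(z_t)\|\le\sqrt{2\kappa}R_t$ instead gives the second. The last claim follows from $\eta\le\delta$ and $a_t+b_t\le\sqrt2S_t$.
\end{proof}

\begin{lemma}\label{lem:desc}
If $S_t>\delta$, then
\[
V_t-V_{t+1}\ge\theta S_t^2/L\ge\theta S_t\|p_{t+1}-p_t\|,
\]
and $M\le V_t$ on the segment $[z_t,z_{t+1}]$.
\end{lemma}
\begin{proof}
We drop the index $t$ from $a,b,c,R$. At $(x_t,y_t,z_t)$,
\begin{gather*}
\nabla_xV=\nabla_xK,\qquad\nabla_yV=\nabla_yf(p_t)-2\nabla_yf(x(y_t,z_t),y_t),\\
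\nabla_zV=2L(z_t-x_t)+4L\big(x(y_t,z_t)-\hat x(z_t)\big).
\end{gather*}
By \eqref{eq:eb}, $\|\nabla_yV+w_t\|\le3\eta+4\chi a$. The optimality conditions of lines 4 and 5, together with \eqref{eq:eb}, give
\begin{align*}
\langle\nabla_xV,x_{t+1}-x_t\rangle&\le-\gamma a^2+\gamma a\eta\le-\tfrac34\gamma a^2+\gamma\eta^2,\\
\langle\nabla_yV,y_{t+1}-y_t\rangle&\le-\lambda b^2+\lambda b(3\eta+4\chi a)\le-\tfrac12\lambda b^2+9\lambda\eta^2+\tfrac18\gamma a^2,\\
\langle\nabla_zV,z_{t+1}-z_t\rangle&\le e\beta(-2c^2+12\sqrt\kappa Rc)/L\le-e\beta c^2/L+36\beta\kappa R^2/L.
\end{align*}
By \eqref{eq:par}, $36\beta\kappa R^2/L=\lambda R^2/(128\chi^2)\le\lambda\eta^2+\lambda(a^2+b^2)/8$. The quadratic term in \eqref{eq:smooth} is at most $\gamma a^2/4+\lambda b^2/4+e\beta c^2/(2L)$. So the linear and quadratic terms in \eqref{eq:smooth} sum to at most
\[
-\frac\lambda8(a^2+b^2)-\frac{e\beta c^2}{2L}+(\gamma+10\lambda)\eta^2\le\frac{-2\theta S_t^2+\eta^2}L\le-\frac{\theta S_t^2}L .
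\]
This proves the first inequality, and $\|p_{t+1}-p_t\|\le S_t/L$ gives the second. For a fraction $s\in[0,1]$ of the step, \eqref{eq:smooth} bounds the change in $V$ by $s$ times the same negative quantity. Since $M\le V$, the last claim follows.
\end{proof}

In particular, every run stops. The next lemma removes the dual dimension. Iterates near the image of $\hat p$ have $d$-dimensional packing numbers, and every excursion away from that image lowers $V$.

\begin{lemma}\label{lem:cost}
Suppose a run reaches iteration $t$, that $V_1-V_t\le\Lambda$, and that $\{z_1,\ldots,z_t\}$ has diameter at most $D_z$. Then the queries $p_1,\ldots,p_t$ cost
\begin{align}\label{eq:cost}
\tilde O\bigg(\frac{\sigma^2+\kappa L\Lambda}{\delta^2}+\min\bigg\{\frac{L\sigma\Lambda}{\delta^3},\ \frac{L^2}{\delta^2}\Big(\frac\Lambda\delta\Big)^{\frac{d-2}{d-1}}(\sqrt\kappa D_z)^{\frac d{d-1}}\bigg\}\bigg)
\end{align}
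stochastic gradients. For a frozen run, $D_z=0$ and the minimum vanishes.
\end{lemma}
\begin{proof}
Take an $r$-separated subset of $\{p_1,\ldots,p_t\}$, of size $P$. By Lemma \ref{lem:desc}, the polygon through $p_1,\ldots,p_t$ has length at most $\Lambda/(\theta\delta)$. Hence
\begin{align}\label{eq:pack1}
P\le1+\Lambda/(\theta\delta r).
\end{align}

Let $\mathcal P=\{\hat p(z_s):s\le t\}$. Call a point of the subset \emph{near} if it is within $r/4$ of $\mathcal P$, and \emph{far} otherwise. By \eqref{eq:lip}, the near points correspond to $r/(4\sqrt\kappa)$-separated anchors. Comparing volumes in $\R^d$ shows that there are at most $\max\{1,(12\sqrt\kappa D_z/r)^d\}$ of them.

For a far point $p_s$, let $s'\in(s,t]$ be the first index with $\|p_{s'}-p_s\|>r/8$. The balls of radius $r/8$ around the far points are disjoint. So $s'$ exists for all but at most one far point, and the intervals $[s,s')$ are disjoint. For $j\in[s,s')$ we have $S_j>\delta$, and Lemma \ref{lem:res} gives
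\[
r/8\le\|p_j-\hat p(z_j)\|\le S_j/L+\sqrt2R_j/\mu\le7\chi S_j/\mu .
\]
Lemma \ref{lem:desc} now yields $V_s-V_{s'}\ge\theta\cdot\frac{\mu r}{56\chi}\cdot\frac r8$. Therefore
\begin{align}\label{eq:pack2}
P\le2+\frac{448\chi\Lambda}{\theta\mu r^2}+\Big(\frac{12\sqrt\kappa D_z}r\Big)^d .
\end{align}
Combining \eqref{eq:pack1} and \eqref{eq:pack2},
\[
r^2P\le2r^2+\frac{448\chi\Lambda}{\theta\mu}+\min\Big\{\frac{\Lambda r}{\theta\delta},\ (12\sqrt\kappa D_z)^dr^{2-d}\Big\}.
\]
For $r\le\sigma/L$, the minimum is at most $\Lambda\sigma/(\theta\delta L)$. It is also at most the geometric mean of its two entries with weights $\frac{d-2}{d-1}$ and $\frac1{d-1}$, in which $r$ cancels. Since $12^{d/(d-1)}\le144$, Lemma \ref{lem:tree} gives \eqref{eq:cost}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:1}]
Give each of the three trees failure probability $\omega/3$.

\emph{Accuracy.} When the first or second run in \eqref{eq:three} stops, $R_t\le4\chi\epsilon'/\sqrt\kappa$. By \eqref{eq:gap}, the pair it returns satisfies
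\begin{align}\label{eq:warm}
V(p,z)-M(z)\le32\chi^2\epsilon'^2/L\le\epsilon^2/L.
\end{align}
At the end of the second run, \eqref{eq:dist} gives
\[
L\|z-\hat x(z)\|\le c_t+L\gamma a_t+\sqrt{2\kappa}R_t\le8\chi\epsilon'.
\]
The third run keeps this $z$ and stops with $R:=R_t\le4\chi\epsilon'/\kappa$. Its output $(x,y)$ has $L\|x-\hat x(z)\|\le6\chi\epsilon'$ by \eqref{eq:dist}. By Lemma \ref{lem:res} and strong concavity, $y$ is within $R/\mu$ of the maximizer of $f(x,\cdot)$. Hence $\|\nabla F(x)-\nabla_xf(x,y)\|\le\kappa R$, and
\[
\Res(x)\le R+\kappa R+2L\|x-z\|\le(8+28)\chi\epsilon'=\epsilon .
\]
This part of the proof holds for any initial anchor in $\R^d$.

\emph{Cost.} In the first run $z=x_1$, and both $K-\Psi$ and $M-\Psi$ are initially at most $\Gamma$. So we may take $\Lambda=2\Gamma$, and the run costs $\tilde O(\kappa(\sigma^2+\kappa L\Gamma)/\epsilon^2)$.

In the second run, \eqref{eq:warm} and $M(x_1)\le F(x_1)$ allow $\Lambda=\Delta+\epsilon^2/L\le2\Delta$. The anchors stay in $\X$, so we may take $D_z=D$. With $\delta=\epsilon'/\sqrt\kappa$, the bound \eqref{eq:cost} is at most \eqref{eq:th1}.

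In the third run, \eqref{eq:warm} allows $\Lambda=\epsilon^2/L$. It costs $\tilde O(\kappa^2(\sigma^2+\kappa\epsilon^2)/\epsilon^2)=\tilde O(\kappa^2\sigma^2/\epsilon^2)$.
\end{proof}

\subsection{Convergence Analysis of the ST-AdaGDA Algorithm}

For $z\in Q$, the oscillation of $K(\cdot;z)$ on $\X\times\Y$ is at most $2GD+dLD^2$. Thus every frozen run with anchor in $Q$ has $\Lambda=O(1)$. An anchor that starts in $Q$ stays in $Q$, by convexity.

\begin{lemma}\label{lem:value}
For $g\in Q$ and small $h$, one can compute $\hat M(g)$ from $\tilde O(h^{-2})$ stochastic gradients so that $|\hat M(g)-M(g)|\le h$ with probability at least $1-\omega$.
\end{lemma}
\begin{proof}
Let $p=(x,y)$ be returned by $\mathrm{Run}(p_0,g,\sqrt{\mu h}/(6\chi),0)$. This costs $\tilde O(h^{-1})$ by Lemma \ref{lem:cost}, and $|K(p;g)-M(g)|\le h/2$ by \eqref{eq:gap}. Let $U$ be uniform on $[0,1]$. The variable $\langle\nabla f(p_0+U(p-p_0);\xi),p-p_0\rangle$ has mean $f(p)-f(p_0)=f(p)$ and second moment at most $2D^2(G^2+\sigma^2)$. Estimate its mean to within $h/2$ by Lemma \ref{lem:mom}, and add $L\|x-g\|^2$.
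\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}]
Give each vertex estimate failure probability $\omega/(4n)$, and each descent failure probability $\omega/4$. With probability at least $1-\omega/4$, line 1 draws a vertex $g^\circ$ that is among the $\lceil\sqrt n\log(4/\omega)\rceil$ vertices with smallest $M$. Assume that none of these events fails. Put $\bar M=\hat M(g_0)$, and note that $h\ge\epsilon\ge\epsilon^2/L$ for small $\epsilon$.

\emph{Cost.} A low vertex $g$ has $M(g)<\bar M-h\le\hat M(g^\circ)-h\le M(g^\circ)$. So there are $\tilde O(\sqrt n)$ low vertices, each with fewer than $5^d$ neighbours. All value estimates together cost $\tilde O(h^{-d/4-2})$. By Lemma \ref{lem:cost} and the interruption rule, each descent costs $\tilde O(\epsilon^{-2}(h/\epsilon)^{(d-2)/(d-1)})$. For our choice of $h$, both bounds equal $\tilde O(\epsilon^{-\alpha_d^+})$, because
\[
\frac{(d+8)(3d-4)}{d^2+11d-16}=2+\frac{d(d-2)}{d^2+11d-16}=\alpha_d^+ .
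\]

\emph{Accuracy.} By the proof of Theorem \ref{th:1}, a descent that finishes returns $x$ with $\Res(x)\le\epsilon$. We show that the second descent finishes if the first does not.

For any point $z$ of a cell, the concave function $M-L\|\cdot-z\|^2$ attains its minimum over the cell at a vertex $g$. This vertex satisfies
\begin{align}\label{eq:vertex}
\hat M(g)\le M(z)+(dL+1)h.
\end{align}
In the moving run of the first descent, $V_1\le\bar M+2h$ by \eqref{eq:warm}. If it is interrupted at iteration $t$, then $V_1-V_t>(2dL+9)h$ by Lemma \ref{lem:cost}. Hence $M(z_t)<\bar M-(2dL+7)h$. By \eqref{eq:vertex}, the vertex $g_1$ is low and
\[
\hat M(g_2)\le\hat M(g_1)<\bar M-(dL+6)h .
\]

Now consider the moving run of the second descent. It has $V_1\le\hat M(g_2)+2h<\bar M-(dL+4)h$. By Lemma \ref{lem:desc}, $M\le V_1$ on the polygon through its anchors. By \eqref{eq:vertex}, every cell that meets this polygon has a low vertex. The polygon is connected and starts at $g_2$, and vertices of intersecting cells are equal or adjacent. So all low vertices of these cells belong to the component explored in line 4. Applying \eqref{eq:vertex} at $z_t$ and using the minimality of $g_2$, we get
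\[
V_t\ge M(z_t)\ge\hat M(g_2)-(dL+1)h\ge V_1-(dL+3)h
\]
for every $t$. By Lemma \ref{lem:cost}, this run is never interrupted.
\end{proof}

\subsection{Analysis of the Lower Bound}

Notation in this subsection is local, and $c,C$ are positive constants depending only on $d$ until the final rescaling. We construct a minimization problem with a long, thin valley that passes through $N$ rooms. Each room has a secret address, which prevents the algorithm from skipping ahead. It also has a secret exit, indicated only by a slope that is small compared with the noise.

\paragraph{Parameters.} For small $\epsilon_0>0$, set $n=d-2$ and
\begin{gather*}
q=\epsilon_0^{-5/(d-4)},\qquad m=\lceil(\epsilon_0q^2)^{-1/d}\rceil,\qquad r=\frac1{400m},\qquad w=\frac rq,\\
N=m^{n+1},\qquad\zeta=c_0w^2m^{-n},\qquad k=\lceil2(d-4)/5\rceil,\qquad k'=d-3-k .
\end{gather*}
The small constant $c_0$ is fixed in Lemma \ref{lem:nostat}. We have $k\ge3$ and $k'\ge3(d-4)/5$. Also $\alpha_d^-=2+\frac{(d-3)(d-14)}{d(d-4)}$. As $\epsilon_0\to0$, both $q$ and $m$ tend to infinity, and
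\begin{align}\label{eq:scales}
\zeta\asymp\epsilon_0,\qquad q^k\ge\epsilon_0^{-2},\qquad q^{k'}\ge\epsilon_0^{-3},\qquad Nr^2/\zeta^2\asymp\epsilon_0^{-\alpha_d^-},\qquad w\ge m^{-n}.
\end{align}
The last relation uses $(d-3)(d-14)>5d$, which holds for $d\ge20$.

\paragraph{Coordinates.} Fix a smooth embedding $\iota:(\R/\mathbb Z)^n\times[-1,1]\to\R^{n+1}$ with $\iota(0;0)=0$. One exists by induction on $n$: translate an embedding so that its last coordinate $\varrho$ is positive, and replace $\varrho$ by $(\varrho\cos2\pi\vartheta,\varrho\sin2\pi\vartheta)$. Write $x=(s,x')\in\R\times\R^{n+1}$, and let $e_s$ be the first unit vector. Let $\X$ be a fixed ball of radius $R_0\ge3$, with lowest point $(-1,0)$, that contains $[-\frac12,1]\times\operatorname{im}\iota$ in its interior.

For $u=(u',u'')\in\R^{k'}\times\R^k=\R^{n-1}$, define
\[
\Phi(t,v,u,\nu)=\Big(m^{-n}t+v,\ \iota\big(m^{1-n}t+u_1,\ldots,m^{-1}t+u_{n-1},\,t;\ \nu\big)\Big)
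\]
on $U=U_1\cup U_2$. Here $U_1=\{t>-r,\ |v|<45r\}$ and $U_2=\{|t|<r,\ v<0\}$, both restricted to $\|(u,\nu)\|_\infty<45r$.

The map $\Phi$ is injective. Indeed, if two points have the same image, their $t$-coordinates differ by an integer $l$. If both lie in $U_2$, then $l=0$. Otherwise their common $s$ exceeds $-46r$, so both have $|v|<47r$ and $|m^{-n}l|<100r=1/(4m)$. For $1\le j<n$, the number $m^{j-n}l$ is within $1/(4m)$ of an integer. By induction on $j$, its absolute value is below $1/4$, so that integer is $0$. It follows that $|l|<1/4$, so again $l=0$. The other coordinates then agree too.

Since $\Phi$ composes $\mathrm{id}\times\iota$ with a linear map of bounded distortion, the first two derivatives of $\Phi$ and $\Phi^{-1}$ are bounded by $C$. We use $(t,v,u,\nu)$ as coordinates on $\Phi(U)$. For $1\le i\le N$, \emph{slab $i$} is the set where $\tau:=t/r-i\in[0,1)$.

\paragraph{The valley.} Fix a smooth nonincreasing function $\varphi$ with $\varphi=1$ on $[0,1]$, $\varphi'<0$ on $(1,4)$ and $\varphi=0$ on $[4,\infty)$. Fix smooth functions $g_1,g_2,g_3:[0,1]\to[0,1]$ such that
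\begin{itemize}\setlength{\itemsep}{0pt}
\item $g_1=0$ on $[0,0.4]$ and $g_1=1$ on $[0.6,1]$;
\item $g_2=1$ on $[0.35,0.65]$ and $g_2=0$ outside $(0.3,0.7)$;
\item $g_3=1$ on $[0.2,0.8]$ and $g_3=0$ outside $(0.1,0.9)$.
\end{itemize}
Put $a_1=0$. Draw the \emph{addresses} $a_2,\ldots,a_{N+1}\in\R^{k'}$ and the \emph{exits} $b_1,\ldots,b_N\in\R^k$ independently and uniformly from the centred balls of radius $r$. On slab $i$, let $a(t)=(1-g_1(\tau))a_i+g_1(\tau)a_{i+1}$. Extend $a$ by constants before and after the slabs. Then $\|a'\|\le C$ and $\|a''\|\le C/r$.

In the $(t,v)$-plane, consider the curve that goes up the ray $\{t=0,v\le-r\}$, follows the quarter circle with centre $(r,-r)$ to $(r,0)$, and continues along $\{t\ge r,v=0\}$. On its $r/2$-neighbourhood, the signed distance $\varrho$ to the curve has a unit gradient that is $C/r$-Lipschitz. The level curves of $\varrho$ have unit tangents $(\tau_1,\tau_2)$ with $\tau_1,\tau_2\ge0$.

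Define $\psi=\psi_1\psi_2\psi_3$, where
\begin{gather*}
\psi_1=\varphi\big(\|(\varrho,\,u'-a(t),\,\nu)\|/w\big),\qquad\psi_2=\varphi(\|u''\|/r),\\
\psi_3=\begin{cases}1&t<r,\\ 1-g_2(\tau)\big[1-\varphi(\|u''-b_i\|/w)\big]&\text{on slab }i,\\ \varphi(t/r-N-1)&t\ge(N+1)r.\end{cases}
\end{gather*}
We set $\psi_1=0$ outside the neighbourhood where $\varrho$ is defined, and $\psi=0$ outside $\Phi(U)$. Then $\|\nabla\psi\|\le C/w$, and $\nabla\psi$ is $C/w^2$-Lipschitz. Hence
\[
H_0(x)=w^2(s+2)(1-2\psi(x))
\]
is $C$-smooth on $\X$, with $\|\nabla H_0\|\le Cw$.

\paragraph{The samples.} Let $\rho_j=2^{1-j}r$ for $0\le j\le J$, where $J$ is the first index with $\rho_J\le w/2$. Let $Z_j=\frac{\rho_j}{4\sqrt k}\mathbb Z^k$, and let $b_{ij}$ be a point of $Z_j$ nearest to $b_i$. Then $\|b_{ij}-b_i\|\le\rho_j/8$.

A sample $\xi$ consists of independent signs $\xi_{ijz}\in\{\pm1\}$, for $i\le N$, $j\le J$ and $z\in Z_j$. The mean of $\xi_{ijz}$ is $\zeta/\rho_j\le1/2$ if $z=b_{ij}$, and $0$ otherwise. On slab $i$, put $\Theta=g_3(\tau)\varphi(\|(v,u,\nu)\|/(10r))$ and
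\[
H(x;\xi)=H_0(x)-\Theta\sum_{j=0}^J\sum_{z\in Z_j}\xi_{ijz}\,\rho_j^2\,\varphi(\|u''-z\|/\rho_j).
\]
Elsewhere put $H(x;\xi)=H_0(x)$. At any point, at most $C$ terms of each level $j$ are active. Each, multiplied by $\Theta$, has gradient at most $C\rho_j$ and Hessian at most $C$ in norm. So every sample function is $C\log(1/\epsilon_0)$-smooth and has gradient norm at most $Cr$. On slab $i$, the mean function is
\begin{align}\label{eq:mean}
H(x)=H_0(x)-\zeta\,\Theta\sum_{j=0}^J\rho_j\,\varphi(\|u''-b_{ij}\|/\rho_j).
\end{align}
The $j$-th summand has nonzero gradient only if $7/8\le\|u''-b_i\|/\rho_j\le33/8$, which holds for at most three $j$. Also $\sum_j\rho_j\le4r$ and $\|\nabla\Theta\|\le C/r$. Hence
\begin{align}\label{eq:pert}
\|\nabla(H-H_0)\|\le C\zeta .
\end{align}

Let $\mathcal E$ be the part of $\supp\psi$ where $t\ge(N+1)r$. In the next lemma, $\Res$ refers to $H$ on $\X$.

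\begin{lemma}\label{lem:nostat}
If $c_0$ and then $\epsilon_0$ are small enough, every $x\in\X\setminus\mathcal E$ has $\Res(x)\ge c\zeta$.
\end{lemma}
\begin{proof}
\emph{Case 1: $x\in\supp\psi$ lies in slab $i$, with $\tau\in[0.3,0.7]$ and $\|u''-b_i\|\ge w$.}
Such a point is interior to $\X$, and $\Theta=1$ near it. Differentiate in $u''$ along the unit vector $e$ in the direction of $u''-b_i$. This leaves $s$ and $\psi_1$ fixed, and $\partial_e\psi_3\le0$. Also $\partial_e\psi_2\le0$, because $\psi_2$ varies only where $\|u''\|\ge r\ge\|b_i\|$. So $\partial_eH_0\ge0$.

If the $j$-th summand in \eqref{eq:mean} has nonzero gradient, then $\|u''-b_{ij}\|\ge\rho_j$. The angle between $u''-b_{ij}$ and $e$ then has cosine at least $7/9$. Thus each summand contributes a nonnegative amount to $\partial_eH$. Since $w\le\|u''-b_i\|\le5r$, some $j$ has $\|u''-b_i\|/\rho_j\in[3/2,3]$. For this $j$, the argument of $\varphi$ lies in $[11/8,25/8]$, where $\varphi'\le-c$. Hence $\partial_eH\ge c\zeta$.

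\emph{Case 2: $x$ is any other interior point outside $\mathcal E$.}
We show that $\|\nabla H_0\|\ge cw^2m^{-n}$. By \eqref{eq:pert}, this suffices once $c_0$ is small. Outside $\supp\psi$ we have $\nabla H_0=w^2e_s$. At the remaining points, $\psi=\psi_1\psi_2$ in a neighbourhood.

Suppose $\psi\notin[1/4,3/4]$. Move with velocity $(\dot t,\dot v,\dot u')=(\tau_1,\tau_2,\tau_1a'(t))$, keeping $u''$ and $\nu$ fixed. This velocity has norm at most $C$ and preserves $\psi$. Moreover $\dot s=m^{-n}\tau_1+\tau_2\ge m^{-n}$. So $|\dot H_0|\ge w^2m^{-n}/2$.

Suppose $\psi\in[1/4,3/4]$. The smaller of $\psi_1,\psi_2$ lies in $[1/4,\sqrt3/2]$, and the larger is at least $1/2$. The two factors depend on disjoint sets of coordinates. The derivative of $(t,v,u',\nu)\mapsto(\varrho,u'-a(t),\nu)$ has a right inverse of norm at most $C$. Therefore $\|\nabla\psi\|\ge c/r$, and $\|\nabla H_0\|\ge cw^2/r-w^2\ge w^2$.

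\emph{Case 3: $x\in\partial\X$.}
Here $H=H_0$ near $x$. Let $\mathbf n=(\mathbf n_s,x'/R_0)$ be the outer unit normal. Every nonzero $e$ with $\langle e,\mathbf n\rangle\le0$ gives $\Res(x)\ge-\partial_eH_0/\|e\|$. If $\mathbf n_s\ge0$, then $\psi=0$ near $x$, and $e=-e_s$ gives $\Res(x)\ge w^2$.

Assume $\mathbf n_s<0$. If $x\in\supp\psi$, then $s<-1/2$, so $x$ lies on the vertical part of the valley. There $\|x'\|\le Cr$, and
\[
\psi=\varphi(\|(t,u',\nu)\|/w)\,\varphi(\|u''\|/r)
\]
is a function of $x'$ alone. If $\psi>3/4$, then $e=e_s$ gives $\Res(x)\ge w^2/2$.

If $\psi\le3/4$, then $\|x'\|\ge cw$. Choose a unit vector $e'\perp e_s$ as follows. Outside $\supp\psi$, take $e'=x'/\|x'\|$. Inside $\supp\psi$, take $e'=W/\|W\|$, where $W$ is the velocity of $x'$ under dilation of $(t,u,\nu)$. Taylor's formula for $\iota$ gives $W=x'+O(\|x'\|^2)$. In both cases,
\[
\langle e',\mathbf n\rangle\ge\|x'\|/(2R_0)\ge c'w\qquad\text{and}\qquad\partial_{e'}\psi\le0
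\]
for a constant $c'>0$. If $\psi\ge1/4$, then $\partial_W\psi\le-c$, so $e=-e'$ gives $\Res(x)\ge cw^2$. If $\psi<1/4$, then $e=-e'-c'we_s$ has $\langle e,\mathbf n\rangle\le0$ and gives $\Res(x)\ge cw^3$. By \eqref{eq:scales}, $w^3\ge w^2m^{-n}\ge\zeta$.
\end{proof}

We now fix a deterministic algorithm. Probabilities refer to the addresses, exits and samples. A query \emph{hits exit $i$} if it lies in slab $i$ and has $\|u''-b_i\|\le4w$. A query is \emph{terminal} if it lies in $\Phi(U)$ and has $t\ge(N+0.9)r$ and $\|u'-a_{N+1}\|\le5w$. Every point within $cw$ of $\mathcal E$ is terminal.

\begin{lemma}\label{lem:skip}
The probability that the first $T$ queries include a terminal one but do not hit all $N$ exits is at most $T(10/q)^{k'}$.
\end{lemma}
\begin{proof}
Condition on the exits and all signs; these are independent of the addresses. Let $i_\ell$ be the smallest exit index not hit by queries $1,\ldots,\ell$, with $i_\ell=N+1$ if all are hit. Call query $\ell$ a \emph{jump} if it lies in $\Phi(U)$ and
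\[
i_\ell\le N,\qquad t\ge(i_\ell+0.6)r,\qquad\|u'-a(t)\|\le5w .
\]
A terminal query with $i_\ell\le N$ is a jump, so it suffices to bound the probability of a jump.

Modify the oracle as follows. If $i_\ell\le N$ and query $\ell$ has $t\ge(i_\ell+0.4)r$, answer as though $\psi\equiv0$. This query does not hit exit $i_\ell$. Hence $\psi_3$ vanishes near it when $t\le(i_\ell+0.6)r$. For larger $t$, the factor $\psi_1$ vanishes near it unless it is a jump. So the true and modified runs make the same queries up to and including the first jump.

In the modified run, answer $\ell$ depends on the addresses only through $a_1,\ldots,a_{i_\ell}$, and $i_\ell$ is nondecreasing. Thus the event $\{i_\ell=i\}$, and the position of query $\ell$ on that event, are determined by $a_1,\ldots,a_i$. For $t\ge(i+0.6)r$, the point $a(t)$ is a convex combination of at most two later addresses, one of which has weight at least $1/2$. Conditioning on the other shows that query $\ell$ is a jump with probability at most $(10w/r)^{k'}$. Sum over $\ell\le T$.
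\end{proof}

\begin{lemma}\label{lem:exit}
Let $n_0=\lfloor c_1r^2/\zeta^2\rfloor$, where $c_1$ is a small constant. For small $\epsilon_0$ and each $i$, the probability that one of the first $n_0$ queries in slab $i$ hits exit $i$ is at most $1/10$.
\end{lemma}
\begin{proof}
Condition on everything except $b=b_i$ and the signs of slab $i$. Replace $\psi_3$ by $1-g_2(\tau)$ on slab $i$, and stop after $n_0$ queries in that slab. The replacement does not change the queries up to and including the first hit of exit $i$.

The modified run is a function of the signs it reads, and this function does not involve $b$. A query in slab $i$ reads at most $C$ signs of each level, namely those with $\|u''-z\|<4\rho_j$ in the requested sample. Let $\mathbb P_b$ be the law of the sequence of distinct signs read. Let $\mathbb P_0$ be this law when all signs are unbiased.

The Kullback--Leibler divergence of a fair sign from a sign with mean $\upsilon\le1/2$ is $-\frac12\log(1-\upsilon^2)\le\upsilon^2$. Let $n_{jz}$ be the expected number, under $\mathbb P_0$, of samples whose sign $(i,j,z)$ is read. The chain rule gives
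\[
\mathrm{KL}(\mathbb P_0\|\mathbb P_b)\le\sum_j(\zeta/\rho_j)^2\,n_{j,b_{ij}} .
\]
We have $\sum_zn_{jz}\le Cn_0$, and $\Pr(b_{ij}=z)\le(\rho_j/r)^k$ for each $z$. Since $k\ge3$,
\[
\E_b\,\mathrm{KL}(\mathbb P_0\|\mathbb P_b)\le Cn_0\sum_j(\zeta/\rho_j)^2(\rho_j/r)^k\le Cn_0\zeta^2/r^2\le Cc_1 .
\]
Under $\mathbb P_0$ the queries are independent of $b$. So a hit has probability at most $n_0(4/q)^k$, which is $O(r^2)$ by \eqref{eq:scales}. By Pinsker's and Jensen's inequalities, the true probability of a hit is at most $O(r^2)+\sqrt{Cc_1}\le1/10$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:3}]
Let $T=\lfloor Nn_0/2\rfloor$, so that $T\asymp\epsilon_0^{-\alpha_d^-}$ by \eqref{eq:scales}. Consider an algorithm that makes at most $T$ queries, counting its output as the last one, and fix its random seed.

At most $N/2$ slabs receive more than $n_0$ queries. If all exits are hit, then at least $N/2$ of them are hit within the first $n_0$ queries in their slabs. By Lemma \ref{lem:exit} and Markov's inequality, this has probability at most $1/5$. By Lemma \ref{lem:skip} and \eqref{eq:scales}, the output is terminal with probability at most
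\[
\tfrac15+T(10/q)^{k'}\le\tfrac15+C\epsilon_0^{3-\alpha_d^-}\le\tfrac13 .
\]
After averaging over the seed, we can fix addresses and exits for which the same bound holds. By Lemma \ref{lem:nostat}, a nonterminal output has $\Res\ge c\zeta$, and so does every feasible point within $cw$ of it.

It remains to place the instance in $\mathcal F_d$. Put $C_2=2R_0/D$ and define
\[
f(x,y;\xi)=\frac{c_2}{\log(1/\epsilon_0)}H(C_2x;\xi)-\frac\mu2y^2
\]
on $(\X/C_2)\times[0,\min\{D,G/(2\mu)\}]$. Choose $c_2$ small in terms of the class constants. Then every sample is $L$-smooth, the variance is at most $\sigma^2$, and $\|\nabla f\|\le G$. The function $F$ is the rescaled $H$. Its residual at a nonterminal output is at least $c_3\epsilon_0/\log(1/\epsilon_0)$, for a constant $c_3>0$. Taking $\epsilon_0$ to be a large constant multiple of $\epsilon\log(1/\epsilon)$ makes this exceed $(\chi+1)\epsilon$. This proves the claim for $\Res$.

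Finally, $F$ is $L$-smooth in this instance. If $\|\mathcal G(x)\|\le\epsilon$, the optimality condition for $x^+$ gives $\Res(x^+)\le(\chi+\gamma L)\epsilon\le(\chi+1)\epsilon$. Also $\|x^+-x\|\le\epsilon/L=o(w)$. So $x$ must again be terminal, which proves the claim for $\mathcal G$.
\end{proof}

\end{document}
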